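\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bk}{{\bm\kappa}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\conv}{conv}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Separation of Stationary Points by Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Non-convex sparsity penalties shrink the solution less than the $\ell^1$-norm does, but they can create many stationary points. For a penalty that combines a quadratic envelope with an $\ell^1$ term, Olsson, Carlsson and Gerosa proved that a stationary point satisfying a gap condition differs from every other one in many entries. If it is sparse, it is also optimal among sparse vectors.

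In this paper we give a simpler proof that needs no estimate of the growth of subgradients. The gap condition allows us to lower the concavity of the penalty and move its thresholds without losing stationarity. The theorem then reduces to the fact that a strictly convex function on a line has at most one stationary point. We also give short proofs of the low rank version and of the envelope identity behind the penalty.
\end{abstract}

\section{Introduction and Background}

A sparse approximate solution $\x\in\R^d$ of a linear system can be sought by solving
\begin{equation}
\min_{\x}\ \mu\|\x\|_0+\|A\x-\bb\|^2,
\end{equation}
where $\|\x\|_0$ counts the non-zero entries. Using the $\ell^1$-norm in place of this count makes the problem convex, and recovery can then be guaranteed under the restricted isometry property (RIP) \cite{crt}. We will only use the lower RIP bound
\begin{equation}
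\|A\bv\|^2\ge(1-\delta_K)\|\bv\|^2\quad\text{whenever }\|\bv\|_0\le K,
\label{eq:rip}
\end{equation}
where as usual $0\le\delta_K<1$.

Convexity comes at the price of a bias towards small solutions. The minimax concave penalty (MCP) of Zhang \cite{zhang} avoids this bias by being constant beyond a threshold. It also arises as the quadratic envelope of $\mu\|\cdot\|_0$ \cite{soubies,carlsson}. Olsson, Carlsson and Gerosa \cite{source} add an $\ell^1$ term to it and study
\begin{equation}
F(\x)=r_{\mu,\lambda}(\x)+\|A\x-\bb\|^2,\qquad
r_{\mu,\lambda}(\x)=\sum_i\big(\mu-(\sqrt\mu-|x_i|)_+^2\big)+\lambda\|\x\|_1,
\label{eq:F}
\end{equation}
where $\mu,\lambda\ge0$ and $t_+=\max(t,0)$. Their main result \cite[Theorem 3]{source} concerns a stationary point $\x'$ for which the entries of $\z'=(I-A^TA)\x'+A^T\bb$ have magnitudes outside a certain interval. It states that every other stationary point differs from $\x'$ in more than $K$ entries. Furthermore, if $\|\x'\|_0<K/2$, then $\x'$ minimizes $F$ subject to $\|\x\|_0\le K/2$.

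For $\lambda=0$ the separation result is due to Olsson, Carlsson, Andersson and Larsson \cite{iccv}, and \cite{unbiased} showed that the lower RIP bound suffices. The proofs in \cite{iccv,unbiased,source} pass through the estimate
\begin{equation}
\langle\z-\z',\x-\x'\rangle>\delta_K\|\x-\x'\|^2,
\label{eq:growth}
\end{equation}
where $2\z$ is a subgradient of $r_{\mu,\lambda}+\|\cdot\|^2$ at $\x\neq\x'$. This estimate accounts for most of the work. In \cite[Lemmas 3.2--3.4]{iccv} and \cite[Lemma 2, Appendix C]{source} it is obtained by constructing one auxiliary line for large $z_i'$ and another for small $z_i'$. Each line is then compared with the pieces of the graph of the subdifferential, on both sides of $x_i'$. These are the simplest proofs known to us, and the ones we compare with. Further developments of the theory are found in \cite{nonsep,jmiv,bregman}.

For rank regularization the same penalty is applied to singular values. The matrix version of \eqref{eq:growth} is reduced to the vector version in \cite{iccv,lowrank} by optimizing over singular vectors, using the extreme points of the set of doubly substochastic matrices.

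Our proof starts from two older ideas. The first is the sparse convexity of Zhang \cite{zhang}, see also \cite{zhangzhang}: if the concavity of the penalty is less than the lower RIP bound, then the objective is strictly convex in sparse directions. This does not apply to \eqref{eq:F}, whose penalty has concavity $1\ge1-\delta_K$. The second is to replace a penalty by another one with the same slopes at a given point, as in reweighted $\ell^1$ methods \cite{zouli,cwb}. We observe that the replacement can be taken to be a less concave MCP, with one threshold for each entry, and that the gap condition keeps $\x'$ stationary when this is done.

The contributions of the paper are as follows.
\begin{itemize}
\item We prove both conclusions of \cite[Theorem 3]{source}, with the same interval, without \eqref{eq:growth}. The proof also explains where the interval comes from.
\item We obtain the matrix version by a single averaging step, with no extreme point argument.
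\item We prove the envelope identity \cite[Theorem 1]{source} by one substitution, with no Fenchel conjugates.
\end{itemize}

\section{Relaxations and Thresholds}

The quadratic envelope of $f$ is the function $\Q_2(f)$ for which $\Q_2(f)+\|\cdot\|^2$ is the convex envelope of $f+\|\cdot\|^2$. The following result, proven in Appendix~\ref{app:env}, identifies $r_{\mu,\lambda}$ as $\Q_2(\mu\|\cdot\|_0+\lambda\|\cdot\|_1)$. It motivates \eqref{eq:F}, but the later proofs do not depend on it.

\begin{theorem}[{\cite[Theorem 1]{source}}]\label{thm:env}
Suppose that $f:\R^d\to\R$ is invariant under sign changes of the entries, is non-decreasing in each entry on $\R^d_+$, and vanishes at the origin. Then $\Q_2(f+\lambda\|\cdot\|_1)=\Q_2(f)+\lambda\|\cdot\|_1$ for all $\lambda\geq0$.
\end{theorem}

From now on we write $s=\sqrt\mu$. We embed $F$ in a family of objectives with concavity $\alpha\in(0,1]$ and thresholds $\kappa_i\ge0$,
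\begin{equation}
F_{\alpha,\bk}(\x)=\lambda\|\x\|_1-\alpha\sum_i(\kappa_i-|x_i|)_+^2+\|A\x-\bb\|^2 .
\end{equation}
Up to an additive constant, $F$ is the member with $\alpha=1$ and all $\kappa_i=s$. For this family sparse convexity takes the following form.

\begin{lemma}\label{lem:convex}
If \eqref{eq:rip} holds and $\alpha<1-\delta_K$, then $F_{\alpha,\bk}$ is strictly convex on every line whose direction $\bv\ne0$ has $\|\bv\|_0\le K$.
\end{lemma}

\begin{proof}
We have
\begin{equation}
F_{\alpha,\bk}(\x)=\sum_i q_{\alpha,\kappa_i}(x_i)+\big(\|A\x-\bb\|^2-\alpha\|\x\|^2\big),\qquad
q_{\alpha,\kappa}(t)=\lambda|t|-\alpha(\kappa-|t|)_+^2+\alpha t^2 .
\end{equation}
The even function $q_{\alpha,\kappa}$ is convex, since its derivative $\lambda+2\alpha\max(\kappa,t)$ on $t>0$ is non-negative and non-decreasing. Along the line, the term in parentheses is a quadratic with leading coefficient $\|A\bv\|^2-\alpha\|\bv\|^2>0$.
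\end{proof}

\section{Separation of Stationary Points}

In this section we compare $F$ with a member of the family to which Lemma~\ref{lem:convex} applies. We write $D_\bv$ for the one-sided derivative in the direction $\bv$, and call a point stationary if all these derivatives are non-negative. For $F$ this is equivalent to the condition used in \cite{source}, namely $2\z\in\partial g(\x)$ with $g=r_{\mu,\lambda}+\|\cdot\|^2$ and $\z=(I-A^TA)\x+A^T\bb$. Indeed, $g$ is convex and $F-g$ is smooth with gradient $-2\z$.

\subsection{Stationary Points and Slopes}

Define the slopes
\begin{equation}
c_{\alpha,\kappa}(t)=\tfrac\lambda2+\alpha(\kappa-|t|)_+,\qquad c=c_{1,s}.
\end{equation}
With $\w=A^T(\bb-A\x)$ the chain rule gives
\begin{equation}
\tfrac12D_\bv F_{\alpha,\bk}(\x)=\sum_{x_i\ne0}c_{\alpha,\kappa_i}(x_i)\sign(x_i)v_i+\sum_{x_i=0}c_{\alpha,\kappa_i}(0)|v_i|-\langle\w,\bv\rangle.
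\label{eq:der}
\end{equation}
Hence $\x$ is stationary for $F_{\alpha,\bk}$ exactly when
\begin{equation}
w_i\in c_{\alpha,\kappa_i}(x_i)\,\partial|x_i|\quad\text{for all }i,
\label{eq:stat}
\end{equation}
where $\partial|t|$ is $\{\sign(t)\}$ for $t\ne0$ and $[-1,1]$ for $t=0$.

The parameters enter \eqref{eq:der} only through the slopes. At any given $t$, a change of concavity can be offset by a change of threshold:
\begin{equation}
\kappa(t)=s+\big(\tfrac1\alpha-1\big)(s-|t|)_+\in\big[s,\tfrac s\alpha\big]
\qquad\text{gives}\qquad c_{\alpha,\kappa(t)}(t)=c(t).
\label{eq:match}
\end{equation}
This holds because $\alpha(\kappa(t)-|t|)=s-|t|$ for $|t|\le s$, while both slopes equal $\frac\lambda2$ for $|t|>s$. The next lemma shows that a stationary point with a gap is unaffected by the choice of thresholds in this range. Let
\begin{equation}
I_\alpha=\big[\alpha s+\tfrac\lambda2,\ \tfrac s\alpha+\tfrac\lambda2\big].
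\end{equation}

\begin{lemma}\label{lem:gap}
If $w\in c(t)\,\partial|t|$ and $|t+w|\notin I_\alpha$, then $w\in c_{\alpha,\kappa}(t)\,\partial|t|$ for every $\kappa\in[s,\frac s\alpha]$.
\end{lemma}

\begin{proof}
Note that $s+\frac\lambda2\in I_\alpha$. If $t=0$, then $|w|\le s+\frac\lambda2$, so $|w|$ lies below $I_\alpha$ and $|w|<\alpha s+\frac\lambda2\le c_{\alpha,\kappa}(0)$. If $t\ne0$, then $|t+w|=\max(|t|,s)+\frac\lambda2$ lies above $I_\alpha$. Thus $|t|>\frac s\alpha$ and $c_{\alpha,\kappa}(t)=\frac\lambda2=c(t)$.
\end{proof}

\subsection{Separation and Optimality}

We can now prove the main theorem.

\begin{theorem}[{\cite[Theorem 3]{source}}]\label{thm:main}
Let $A$ satisfy \eqref{eq:rip}, let $\x'$ be a stationary point of $F$, and suppose that $\z'=(I-A^TA)\x'+A^T\bb$ satisfies
\begin{equation}
|z_i'|\notin I_{1-\delta_K}=\Big[(1-\delta_K)\sqrt\mu+\frac\lambda2,\ \frac{\sqrt\mu}{1-\delta_K}+\frac\lambda2\Big]\quad\text{for all }i.
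\end{equation}
Then every other stationary point $\x''$ has $\|\x''-\x'\|_0>K$. If moreover $\|\x'\|_0\le K/2$, then $\x'$ is the unique minimizer of $F$ over $\{\x:\|\x\|_0\le K/2\}$.
\end{theorem}

\begin{proof}
The finitely many numbers $|z_i'|$ avoid the closed interval $I_{1-\delta_K}$, so they also avoid $I_\alpha$ for some $\alpha\in(0,1-\delta_K)$. Take any $\x\ne\x'$ with $\|\x-\x'\|_0\le K$, and let $\tilde F=F_{\alpha,\bk}$ with $\kappa_i=\kappa(x_i)$.

By \eqref{eq:der} and \eqref{eq:match}, $\tilde F$ and $F$ have the same directional derivatives at $\x$. By \eqref{eq:stat} and Lemma~\ref{lem:gap}, applied with $t=x_i'$ and $w=z_i'-x_i'$, the point $\x'$ is stationary for $\tilde F$. By Lemma~\ref{lem:convex}, $\tilde F$ is strictly convex on the line through $\x'$ and $\x$, so $\x'$ is its only minimizer there. Therefore
\begin{equation}
D_{\x'-\x}F(\x)=D_{\x'-\x}\tilde F(\x)\le\tilde F(\x')-\tilde F(\x)<0 .
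\label{eq:descent}
\end{equation}
In particular $\x$ is not stationary for $F$, which is the first claim.

The same conclusion applies to every point other than $\x'$ on the segment from $\x'$ to $\x$: a small step towards $\x'$ decreases $F$. The continuous function $F$ can thus attain its minimum over the segment only at $\x'$, and $F(\x')<F(\x)$. The second claim follows, since two vectors with at most $K/2$ non-zero entries differ in at most $K$ entries.
\end{proof}

The proof accounts for both ends of the interval. Matching the slopes of an arbitrary competitor requires thresholds from $s$ to $s/\alpha$. The lower end of $I_\alpha$ ensures that the zero entries of $\x'$ tolerate the smallest threshold, and the upper end that the non-zero entries tolerate the largest.

Theorem~\ref{thm:main} is stated slightly more strongly than in \cite{source}: it omits the upper RIP bound, allows $\|\x'\|_0=K/2$ and asserts uniqueness. For $\lambda=0$ such refinements already appear in \cite{unbiased,lowrank}. The last step, from descent along segments to optimality, is as in \cite{source}.

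\appendix

\section{Proof of Theorem~\ref{thm:env}}\label{app:env}

For $g:\R^d\to[0,\infty)$, the convex envelope $\conv g(\x)$ is the infimum of $\sum_k\theta_kg(\x^k)$ over all finite convex combinations $\x=\sum_k\theta_k\x^k$. It is finite and convex, hence continuous, so it is also the lower semicontinuous convex envelope.

\begin{proof}
Let $g=f+\|\cdot\|^2$. This function is non-negative and non-decreasing in the magnitude of each entry. We must show that
\begin{equation}
\conv(g+\lambda\|\cdot\|_1)=\conv g+\lambda\|\cdot\|_1.
\end{equation}
The right side is a convex minorant of $g+\lambda\|\cdot\|_1$, which gives ``$\ge$''. Conversely, given a convex combination $\x=\sum_k\theta_k\x^k$, put
\begin{equation}
y^k_i=\frac{|x^k_i|}{\sum_l\theta_l|x^l_i|}\,x_i ,
\end{equation}
with $y_i^k=0$ if the denominator vanishes. The denominator is at least $|x_i|$, so $|y_i^k|\le|x_i^k|$. Moreover $\sum_k\theta_k\y^k=\x$ and $\sum_k\theta_k\|\y^k\|_1=\|\x\|_1$. Hence
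\begin{equation}
\conv(g+\lambda\|\cdot\|_1)(\x)\le\sum_k\theta_k\big(g(\y^k)+\lambda\|\y^k\|_1\big)\le\sum_k\theta_kg(\x^k)+\lambda\|\x\|_1 .
\end{equation}
Taking the infimum over all combinations gives ``$\le$''.
\end{proof}

\section{The Matrix Case}\label{app:matrix}

Let $\A$ be a linear map on $\R^{n_1\times n_2}$, let $\sigma(X)$ be the vector of singular values of $X$, and set
\begin{equation}
F(X)=r_{\mu,\lambda}(\sigma(X))+\|\A X-\bb\|^2 .
\end{equation}
As in \cite{iccv,lowrank}, we differentiate using a result of Lewis \cite{lewis}. Suppose that $g$ is finite, convex and invariant under permutations and sign changes. Then $G=g\circ\sigma$ is convex, and $M\in\partial G(X)$ if and only if $\sigma(M)\in\partial g(\sigma(X))$ and
\begin{equation}
X=\sum_j\sigma_j(X)\bu_j\bv_j^T,\qquad M=\sum_j\sigma_j(M)\bu_j\bv_j^T
\end{equation}
for some orthonormal systems $(\bu_j)$ and $(\bv_j)$. We take $g=r_{\mu,\lambda}+\|\cdot\|^2$. The averaging step below is borrowed from the standard proofs of the trace inequalities of Klein and von Neumann; for the latter see \cite{mirsky}.

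\begin{theorem}
Suppose that $\|\A H\|^2\ge(1-\delta_K)\|H\|_F^2$ whenever $\rank H\le K$. Let $X'$ be a stationary point of $F$ such that $Z'=(I-\A^*\A)X'+\A^*\bb$ has no singular value in $I_{1-\delta_K}$. Then every other stationary point $X''$ has $\rank(X''-X')>K$. If moreover $\rank X'\le K/2$, then $X'$ is the unique minimizer of $F$ over $\{X:\rank X\le K/2\}$.
\end{theorem}

\begin{proof}
Choose $\alpha\in(0,1-\delta_K)$ so that $Z'$ has no singular value in $I_\alpha$. Let $X$ be any matrix, let $2Z\in\partial G(X)$, and put $Y=Z-(1-\alpha)X$. By the result of Lewis,
\begin{equation}
X=\sum_jt_j\bu_j\bv_j^T,\qquad Y=\sum_jy_j\bu_j\bv_j^T,\qquad y_j=\alpha t_j+w_j,
\end{equation}
where $t_j=\sigma_j(X)$, and $w_j=\sigma_j(Z)-t_j$ is a non-negative element of $c(t_j)\,\partial|t_j|$. Stationarity means that $2Z'\in\partial G(X')$, so the same formulas hold with primes. Appending zero rows or columns does not change inner products. We may therefore treat these matrices as square and complete the four orthonormal systems to bases, with all new coefficients equal to zero.

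Fix $i,j$ and let $q=q_{\alpha,\kappa(t_j)}$, a convex function with $\frac12\partial q(t)=\alpha t+c_{\alpha,\kappa(t_j)}(t)\,\partial|t|$. We have $2y_j\in\partial q(t_j)$ by \eqref{eq:match} and $2y_i'\in\partial q(t_i')$ by Lemma~\ref{lem:gap}. For an appended index the inclusion is simply $0\in\partial q(0)$. Convexity of $q$ gives $(y_j-y_i')(t_j-t_i')\ge0$.

The non-negative numbers $m_{ij}=\frac12\big(\langle\bu_i',\bu_j\rangle^2+\langle\bv_i',\bv_j\rangle^2\big)$ have row and column sums one, and $m_{ij}\ge\langle\bu_i',\bu_j\rangle\langle\bv_i',\bv_j\rangle$. Since all coefficients are non-negative,
\begin{equation}
\begin{split}
\langle Y-Y',X-X'\rangle
&=\sum_jy_jt_j+\sum_iy_i't_i'-\sum_{i,j}(y_jt_i'+y_i't_j)\langle\bu_i',\bu_j\rangle\langle\bv_i',\bv_j\rangle\\
&\ge\sum_{i,j}m_{ij}(y_j-y_i')(t_j-t_i')\ge0 .
\end{split}
\end{equation}

Now suppose that $H=X-X'$ is non-zero and has rank at most $K$. The definition of $Z'$ gives $Z-X+\A^*(\A X-\bb)=Y-Y'+\A^*\A H-\alpha H$. The directional derivative of the convex function $G$ is a maximum over its subgradients, so
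\begin{equation}
D_{-H}F(X)=\max_{2Z\in\partial G(X)}-2\langle Y-Y'+\A^*\A H-\alpha H,\,H\rangle
\le-2\big(\|\A H\|^2-\alpha\|H\|_F^2\big)<0 .
\end{equation}
This is the analogue of \eqref{eq:descent}. Both claims follow from it as in Theorem~\ref{thm:main}, with the rank in place of $\|\cdot\|_0$.
\end{proof}

\end{document}
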